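# A Short Proof of the Minimal Search Space Theorem for Conditional Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditional causal bandit, an agent picks one node of a known causal graph and sets it according to a policy, aiming to maximize a reward $Y$. Simoes, Feigenbaum, Dastani and van Ommen showed that the nodes worth considering are obtained by closing the parents of $Y$ under lowest strict common ancestors. We give a short, self-contained proof of their theorem. One node is superior to another exactly when it lies on every path from the other to $Y$. The theorem then reduces to two facts about directed acyclic graphs, each proved in one paragraph from the definition of the closure. The proof covers both conditional and deterministic atomic interventions, and uniqueness of the minimal set needs no separate argument.

## 1 Introduction

Causal bandits (Lattimore et al., 2016) are bandit problems whose arms are interventions on a causal model. The causal graph alone can rule out some arms before any is pulled, as Lee and Bareinboim (2018) showed for hard interventions on sets of nodes. Simoes et al. (2026) treated interventions on a single node whose value may depend on observed context. Their main result (Theorem 13) identifies the smallest sufficient set of nodes, the *minimal globally interventionally superior set* (mGISS), with the *LSCA closure* of the parents of the reward.

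Their proof rests on more than a dozen auxiliary results. It describes the closure by pairs of disjoint paths, called $\Lambda$-structures, through a case analysis that reroutes intersecting paths. It builds two families of causal models to prove minimality. It obtains uniqueness from a separate study of superiority as a preorder.

**Novelty and contributions:** The theorem is due to Simoes et al.; our contribution is a simpler proof. Say that $X$ *post-dominates* $W$ if every path from $W$ to $Y$ contains $X$. The proof has three steps:

1. Superiority is post-dominance (Proposition 3).
2. A node of the closure is post-dominated only by itself and $Y$ (Lemma 6).
3. Every node other than $Y$ is post-dominated by a node of the closure (Lemma 7).

The main saving is in steps 2 and 3, which use no $\Lambda$-structures, rerouting or disjoint-paths theorem. A single product model replaces the earlier counterexample models, and no order theory of superiority is needed. Step 1 also repairs a gap in the original treatment of conditional interventions.

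Appendices A and B contain the complete proofs. They assume no result of Simoes et al. The only outside tools are Fubini's theorem and sampling from a conditional distribution.

## 2 Preliminaries

**Graphs and causal models.** Fix a finite directed acyclic graph $G=(\mathbf V,E)$, a topological order on it (ancestors first), and a node $Y$ with at least one parent. Paths are directed and may consist of one node. We write $\mathrm{Pa}(X)$, $\mathrm{An}(X)$ and $\mathrm{De}(X)$ for the parents, ancestors and descendants of $X$. The last two sets include $X$.

A structural causal model (SCM) with graph $G$ has one equation $V=f_V(\mathrm{Pa}(V),N_V)$ for each node, with jointly independent noises $\mathbf N=(N_V)_{V\in\mathbf V}$. The reward $Y$ is real-valued. A value $\mathbf n$ of $\mathbf N$ is called a *unit*. At each unit the equations have a unique solution, found by evaluating them in topological order.

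The *atomic intervention* $do(X=x)$ replaces the equation of $X$ by $X=x$. The resulting value of a node $V$ is denoted $\bar f_V^{\,do(X=x)}(\mathbf n)$.

**Conditional interventions.** Each node $X\neq Y$ has a conditioning set $\mathbf Z_X$, given in advance. These sets are *observable*, meaning that

$$
\mathrm{An}(X)\setminus\{X\}\subseteq \mathbf Z_X\subseteq \mathbf V\setminus \mathrm{De}(X),
\qquad
W\in \mathrm{An}(X)\ \Rightarrow\ \mathbf Z_W\subseteq \mathbf Z_X .
$$

A *policy* for $X$ is a function $g$ from values of $\mathbf Z_X$ to values of $X$. The *conditional intervention* $do(X=g(\mathbf Z_X))$ replaces the equation of $X$ by $X=g(\mathbf Z_X)$. This leaves the non-descendants of $X$ unchanged, so its expected reward is

$$
\mu(X,g)=\mathbb E\Big[\bar f_Y^{\,do(X=x)}(\mathbf N)\big|_{x=g(\mathbf Z_X)}\Big].
$$

Here and below, a set of nodes used as a random variable stands for its values without intervention.

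**Conventions.** Ranges are standard Borel spaces (for example finite, countable or Euclidean), functions are measurable, and expected rewards are defined. Each node has an optimal policy and, at each unit, an optimal value. Simoes et al. also take these maximizers in their proofs, and some such assumption is needed: on $W\to X\to Y$ with real variables $Y=X=W$, no single value of $X$ matches all values of $W$. For finite ranges, all of these conventions hold automatically.

## 3 Conditional-Intervention Superiority

We first recall the two ways in which Simoes et al. compare nodes, and then describe both graphically.

**Definition 1 (Superiority).** Let $X,W\in\mathbf V\setminus\{Y\}$.

- $X\succeq_Y^{c}W$ if, in every SCM with graph $G$, some policy $g$ for $X$ satisfies $\mu(X,g)\ge\mu(W,h)$ for all policies $h$ for $W$.
- $X\succeq_Y^{\mathrm{det},a}W$ if, in every SCM with graph $G$ and at every unit $\mathbf n$, some $x$ satisfies $\bar f_Y^{\,do(X=x)}(\mathbf n)\ge \bar f_Y^{\,do(W=w)}(\mathbf n)$ for all $w$.

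The conditioning sets determine the domains of the policies, so they are chosen before the policies. Our proofs hold for every observable choice. Quantifying over all such choices therefore gives the same relation.

**Definition 2 (Post-Dominance).** $X$ *post-dominates* $W$ if every path from $W$ to $Y$ contains $X$. This holds vacuously when $W\notin\mathrm{An}(Y)$.

**Proposition 3 (Superiority vs Post-Dominance).** *For $X,W\in\mathbf V\setminus\{Y\}$, the following are equivalent:*

- *(a) $X$ post-dominates $W$;*
- *(b) $X\succeq_Y^{\mathrm{det},a}W$;*
- *(c) $X\succeq_Y^{c}W$.*

A path avoiding $X$ can carry a signal that no intervention on $X$ can alter. If there is no such path, we can imitate an intervention on $W$ by giving $X$ the value that this intervention would have induced.

For policies, the imitation needs care. In the proof of their Proposition 4, Simoes et al. use the induced value itself as a policy, but it need not be a function of $\mathbf Z_X$. For instance, on $W\to X\to Y$ with $X=W\oplus N_X$, it depends on the unobserved bit $N_X$. We instead resample the unobserved noise, which expresses $\mu(W,h)$ as an average of rewards of policies for $X$.

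## 4 Graphical Characterization of the mGISS

**Goal.** We want to discard as many nodes as possible while keeping, for each discarded node, one that is superior to it. The next two definitions are those of Simoes et al. The symbol $\succeq_Y$ denotes either relation of Definition 1.

**Definition 4 (GISS and mGISS).** A set $\mathbf U\subseteq\mathbf V\setminus\{Y\}$ is a *globally interventionally superior set* (GISS) if for each node $W\notin\mathbf U\cup\{Y\}$ there is $X\in\mathbf U$ with $X\succeq_Y W$. An *mGISS* is a GISS with no proper subset that is a GISS.

**Definition 5 (LSCA Closure).** For distinct nodes $A,B$, the set $\mathrm{SCA}(A,B)$ of *strict common ancestors* consists of the nodes that have both a path to $A$ avoiding $B$ and a path to $B$ avoiding $A$. The set $\mathrm{LSCA}(A,B)$ of *lowest* strict common ancestors consists of those members of $\mathrm{SCA}(A,B)$ with no proper descendant in $\mathrm{SCA}(A,B)$. Put

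$$
\mathcal L^0=\mathrm{Pa}(Y),\qquad
\mathcal L^{i+1}=\mathcal L^i\cup\bigcup_{A,B\in\mathcal L^i,\ A\ne B}\mathrm{LSCA}(A,B).
$$

The *LSCA closure* of $\mathrm{Pa}(Y)$ is $\mathbf L=\mathcal L^\infty(\mathrm{Pa}(Y))=\bigcup_i\mathcal L^i$.

A member of $\mathrm{SCA}(A,B)$ is a proper ancestor of both $A$ and $B$. Hence $\mathbf L$ consists of proper ancestors of $Y$. By construction, $\mathrm{LSCA}(A,B)\subseteq\mathbf L$ for all distinct $A,B\in\mathbf L$.

**Intuition.** A node is added to the closure because it has routes to two earlier members. Since it is lowest, no other node blocks both routes. Thus the ability to bypass any one node spreads from the parents of $Y$ to the whole closure.

**Lemma 6 (Closure Nodes Bypass Other Nodes).** *If $W\in\mathbf L$ and $X\notin\{W,Y\}$, then some path from $W$ to $Y$ avoids $X$.*

In the other direction, consider the topologically first descendant of $W$ in the closure. A path from $W$ to $Y$ that bypassed it would produce an even earlier one.

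**Lemma 7 (The Closure Contains a Post-Dominator).** *Every node $W\ne Y$ is post-dominated by some node of $\mathbf L$.*

Together with Proposition 3, these lemmas give the theorem of Simoes et al., including uniqueness.

**Theorem 8 (Superiority of the LSCA Closure).** *For either superiority relation, a set $\mathbf U\subseteq\mathbf V\setminus\{Y\}$ is a GISS if and only if $\mathbf L\subseteq\mathbf U$. In particular, $\mathcal L^\infty(\mathrm{Pa}(Y))$ is the unique mGISS of $G$ relative to $Y$.*

## 5 Related Work

The closest work is Simoes et al. (2026), which contains the only earlier proof of Theorem 8 known to us. Several ingredients come from there. They show that superiority forces $X$ onto all paths from $W$ to $Y$, they prove a form of equation (1) below, and they propose imitating at $X$ a policy for $W$. They also reach the conclusion of Lemma 7, by way of their $\Lambda$-structure theorem. Our direct proofs of Lemmas 6 and 7 remove the need for that theorem. Their counterexample models copy a bit along one or two selected paths, whereas our product model uses all paths at once.

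Post-dominance is a standard notion in program analysis (Ferrante et al., 1987). Nodes with disjoint paths to two given nodes are studied as *junctions* by Ferreira and Franco (2012), who note a connection with dominator trees. With edges reversed, they correspond to the join nodes of Cytron et al. (1991). We use only the definition of post-dominance from this literature.

Equation (1) combines the familiar composition and exclusion properties of counterfactuals (Pearl, 2009, Section 7.3). Our resampling step is a version of the classical argument that information irrelevant to the payoff cannot improve a decision (Blackwell, 1964).

## 6 Discussion and Conclusion

The proof separates the causal part of the theorem (Proposition 3) from the graphical part (Lemmas 6 and 7). The lemmas also give a description of the mGISS without recursion: it consists of the proper ancestors of $Y$ that are post-dominated only by themselves and $Y$. These are the children of $Y$ in the post-dominator tree of $\mathrm{An}(Y)$.

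Independence of the noises is used once, in the resampling step. An extension to latent confounders would therefore have to change that step.

## Appendix A: Superiority vs Post-Dominance

We use the following standard sampling fact (Kallenberg, 2002, Theorem 6.10). Let $\xi,\eta$ be random elements of standard Borel spaces, and let $U$ be uniform on $[0,1]$ and independent of $\xi$. Then there is a measurable function $\rho$ such that $(\xi,\rho(\xi,U))$ has the same law as $(\xi,\eta)$. For discrete variables, this is inverse-transform sampling from the law of $\eta$ given $\xi$.

**Proposition 3 (restated).** *For $X,W\ne Y$, the following are equivalent: (a) $X$ post-dominates $W$; (b) $X\succeq_Y^{\mathrm{det},a}W$; (c) $X\succeq_Y^{c}W$.*

*Proof.* If $X=W$, then (a) is trivial, and an optimal value or policy gives (b) and (c). Assume $X\ne W$.

**(b) or (c) $\Rightarrow$ (a).** Suppose a path from $W$ to $Y$ avoids $X$. Let $\mathfrak C_W$ be the binary SCM

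$$
W=N_W\prod_{P\in\mathrm{Pa}(W)}P,\qquad V=\prod_{P\in\mathrm{Pa}(V)}P\quad(V\ne W),
$$

where $N_W$ is a fair bit and empty products equal $1$. Under $do(W=1)$, which is also a constant policy, every node equals $1$. Under any intervention on $X$, every node of the path equals $0$ whenever $N_W=0$. So $Y=0$ at those units, and the expected reward is at most $1/2$. Both (b) and (c) fail.

**(a) $\Rightarrow$ (b).** Fix an SCM, a unit $\mathbf n$ and a value $w$. Then

$$
\bar f_Y^{\,do(W=w)}(\mathbf n)=\bar f_Y^{\,do(W=w,\,X=x)}(\mathbf n)=\bar f_Y^{\,do(X=x)}(\mathbf n),
\qquad\text{where } x=\bar f_X^{\,do(W=w)}(\mathbf n). \tag{1}
$$

The first equality holds because fixing $X$ at the value it already has leaves the solution unchanged. For the second, fixing $X$ deletes the edges into $X$. By (a), no path from $W$ to $Y$ remains, so the equation of $W$ is not used in computing $Y$. By (1), an optimal value of $X$ does at least as well as every $w$.

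**(a) $\Rightarrow$ (c).** Fix an SCM and a policy $h$ for $W$. Split $\mathbf N=(\mathbf N_1,\mathbf N_2)$, where $\mathbf N_1$ consists of the noises of $\mathrm{An}(X)$. Let $\mathbf A=\mathrm{An}(X)\setminus\{X\}$. Evaluating the equations in topological order shows the following.

- $\mathbf A$ is a function of $\mathbf N_1$. Since $\mathbf Z_X$ contains no descendant of $X$, it is a function of $(\mathbf A,\mathbf N_2)$.
- Under $do(X=x)$ the values of $\mathbf A$ are unchanged, so the reward has the form $F(x,\mathbf A,\mathbf N_2)$.
- Under $do(W=h(\mathbf Z_W))$, the value of $X$ has the form $\varphi(\mathbf N_1,\mathbf Z_X)$. Indeed, if $W\in\mathrm{An}(X)$, it is determined by $\mathbf N_1$ and $\mathbf Z_W\subseteq\mathbf Z_X$. Otherwise it is determined by $\mathbf N_1$ alone.

Applying (1) at each unit, with $w=h(\mathbf Z_W)$, gives

$$
\mu(W,h)=\mathbb E\,F\big(\varphi(\mathbf N_1,\mathbf Z_X),\mathbf A,\mathbf N_2\big). \tag{2}
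$$

Let $U$ be uniform on $[0,1]$ and independent of $\mathbf N$. Choose $\rho$ so that $(\mathbf A,\rho(\mathbf A,U))$ has the law of $(\mathbf A,\mathbf N_1)$. Each of these pairs is independent of $\mathbf N_2$, and $\mathbf Z_X$ is a function of $(\mathbf A,\mathbf N_2)$. We may therefore replace the first argument of $\varphi$ in (2) by $\rho(\mathbf A,U)$ without changing the law of the integrand.

Since $\mathbf A\subseteq\mathbf Z_X$, each $u\in[0,1]$ defines a policy $g_u(\mathbf Z_X)=\varphi(\rho(\mathbf A,u),\mathbf Z_X)$ for $X$. By Fubini's theorem,

$$
\mu(W,h)=\int_0^1\mu(X,g_u)\,du\ \le\ \max_g\mu(X,g).
$$

So an optimal policy for $X$ does at least as well as every $h$. $\square$

## Appendix B: The LSCA Closure is the mGISS

**Lemma 6 (restated).** *If $W\in\mathbf L$ and $X\notin\{W,Y\}$, then some path from $W$ to $Y$ avoids $X$.*

*Proof.* Induct on the least $i$ with $W\in\mathcal L^i$. If $i=0$, take the edge $W\to Y$. Otherwise $W\in\mathrm{LSCA}(A,B)$ for some $A,B\in\mathcal L^{i-1}$. Take a path from $W$ to $A$ avoiding $B$ and a path from $W$ to $B$ avoiding $A$. If $X$ lay on both, their final segments would put $X$, a proper descendant of $W$, in $\mathrm{SCA}(A,B)$. This is impossible because $W$ is lowest. So one of the paths, say the one to $A$, avoids $X$. In particular $X\neq A$, and by induction we can continue from $A$ to $Y$ avoiding $X$. $\square$

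**Lemma 7 (restated).** *Every node $W\ne Y$ is post-dominated by some node of $\mathbf L$.*

*Proof.* If $W\notin\mathrm{An}(Y)$, any parent of $Y$ will do. Otherwise $\mathrm{De}(W)\cap\mathbf L$ contains a parent of $Y$, so it has a topologically first node $A$. Suppose a path from $W$ to $Y$ avoids $A$, and let $B$ be the node just before $Y$ on it. Then $B\in\mathrm{De}(W)\cap\mathbf L$ and $B\ne A$. Thus $B$ comes after $A$, and every path from $W$ to $A$ avoids $B$. Hence $W\in\mathrm{SCA}(A,B)$. The topologically last node of $\mathrm{De}(W)\cap\mathrm{SCA}(A,B)$ belongs to $\mathrm{LSCA}(A,B)$, and therefore to $\mathrm{De}(W)\cap\mathbf L$. But it is a proper ancestor of $A$, contradicting the choice of $A$. So $A$ post-dominates $W$. $\square$

**Theorem 8 (restated).** *For either superiority relation, $\mathbf U\subseteq\mathbf V\setminus\{Y\}$ is a GISS if and only if $\mathbf L\subseteq\mathbf U$. In particular, $\mathbf L$ is the unique mGISS.*

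*Proof.* By Proposition 3, $\mathbf U$ is a GISS exactly when every node outside $\mathbf U\cup\{Y\}$ is post-dominated by a node of $\mathbf U$. If $\mathbf L\subseteq\mathbf U$, this holds by Lemma 7. If there is a node $W\in\mathbf L\setminus\mathbf U$, it fails for $W$ by Lemma 6. $\square$

**Remark 9 (Each Closure Node Can Be Strictly Best).** The model $\mathfrak C_W$ of Appendix A does not depend on $X$. For $W\in\mathbf L$, Lemma 6 thus shows that in this one model $W$ attains expected reward $1$, while every node $X\notin\{W,Y\}$ attains at most $1/2$. So $\mathbf L$ is also the smallest set that contains an optimal node for every SCM with graph $G$.
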